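# Deep Networks That Solve Maxwell's Equations Exactly Are Finite Sums of Plane Waves

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLASH-MAX architecture of DeGenaro et al. solves the homogeneous Maxwell equations exactly by making each neuron of a shallow network a plane wave. We ask which other fields become available when the network is deep and its neurons may cancel each other's residuals. We prove that an exact network of any depth, with tanh, sigmoid, cosine, ReLU, SiLU or GELU activation, is an affine field plus finitely many plane waves. The same holds for networks that combine tanh and cosine neurons with products, exponentials and quotients of bounded features. For ReLU, one hidden layer already gives every exact field. For layered tanh networks, the narrowest layer bounds the number of waves, and a layer of width $N$ forces the sharp error rate $N^{-s/2}$ on $H^s$ data at every depth. In particular, networks of fixed width can approximate an electromagnetic knot with arbitrarily small residual, while those with zero residual stay a positive distance away from it.

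## 1 Introduction

A neural model of an electromagnetic field can be trained to have a small Maxwell residual [2], or it can be built so that the residual vanishes identically. DeGenaro et al. [1] take the second route. Their network, FLASH-MAX, has one hidden layer, with input weights on the light cone and output weights given by the matching polarizations. They prove exactness and universality, and they test six activations: tanh, sigmoid, cosine, ReLU, SiLU and GELU.

This is a sufficient condition for exactness, and it looks far from necessary. Hidden units of a deep network can have curved level sets, and their residuals could cancel in the output. One might therefore hope for deep exact networks that represent spherical waves, focused beams or knots. We ask for the converse of the construction: *which Maxwell fields are computed exactly by a neural network?*

For all six activations, only finite superpositions of plane waves are. Depth can refine the profile of a wave, but it cannot bend a wavefront. Our contributions are:

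- A structure theorem for exact networks of arbitrary depth and connectivity, with no genericity assumption on the weights. It also covers Fourier features, multiplicative gates and softmax attention on bounded features (Theorem 1).
- A bound on the number of waves in terms of the architecture, for tanh, sigmoid, SiLU and GELU (Theorem 2).
- The sharp approximation rate of exact tanh networks in terms of their narrowest layer, and a gap between small and zero residual (Theorem 3).
- A decomposition theorem for solutions of the wave equation built from iterated exponentials and field operations, which is the main technical result (Theorem 5).

## 2 Method

Write $x=(t,x_1,x_2,x_3)$, let $\partial$ be the spacetime gradient, and put $F=(E,B)$. The homogeneous Maxwell equations read

$$A(\partial)F:=(\partial_tE-\nabla\times B,\ \partial_tB+\nabla\times E,\ \nabla\cdot E,\ \nabla\cdot B)=0.\tag{MAX}$$

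Let $\langle\xi,\eta\rangle=\xi_0\eta_0-\xi_1\eta_1-\xi_2\eta_2-\xi_3\eta_3$, $Q(\xi)=\langle\xi,\xi\rangle$ and $\Box=Q(\partial)$. A vector is *null* if $Q$ vanishes on it. Solutions of (MAX) satisfy $\Box F=0$.

For real $z\neq0$, the kernel of $A(z)$ is two-dimensional if $z$ is null and trivial otherwise. For null $z$ with $z_1\ne0$ it is spanned by the multipliers $p_1(z),p_2(z)$ of [1]. A *plane wave* with direction $\mathbb Rz$ is a field $\Phi(z\cdot x)$, where $z\neq 0$ is real and null and $\Phi:\mathbb R\to\ker A(z)$.

Every real 2-plane contains a nonzero vector with $z_0=0$, so $Q$ does not vanish identically on it. Hence:

$$\text{a two-dimensional subspace of }\mathbb R^4\text{ contains at most two null lines.}\tag{C}$$

To see the mechanism, consider one neuron with an arbitrary pre-activation $g$ and output weight $c\neq0$. Its residual is

$$A(\partial)\,[c\,\sigma(g)]=\sigma'(g)\,A(\partial g)c.$$

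The set $\{z:A(z)c=0\}$ is a linear subspace of the light cone, so by (C) it is at most a line. An exact neuron is therefore a plane wave.

The difficulty lies in cancellations, and these do occur. The standing wave

$$E=(\cos t\cos x_3,0,0),\qquad B=(0,\sin t\sin x_3,0)\tag{1}$$

is built from products of cosine neurons, none of which has a null weight vector.

We consider two classes of models.

1. In a **$\sigma$-network**, each hidden neuron applies $\sigma$ to an affine combination of the inputs and of earlier neurons. The outputs are affine combinations of the inputs and of all neurons. The network is *layered* if each layer, including the output layer, reads only the preceding one.
2. Let $\mathcal B$ be the smallest real algebra of functions on $\mathbb R^4$ that contains the constants and satisfies the following. If $f\in\mathcal B$ and $\ell$ is affine, then $\tanh(\ell+f)$, $\cos(\ell+f)$ and $e^f$ lie in $\mathcal B$, and so does $1/f$ when $\inf|f|>0$. A **gated network** is a map whose components have the form $\ell+f$ with $\ell$ affine and $f\in\mathcal B$.

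Elements of $\mathcal B$ are bounded, Lipschitz and real-analytic. Gated networks include every network that mixes tanh, sigmoid and cosine neurons, such as SIREN [3] and tanh networks on Fourier features [4]. They also include the multiplicative tanh architecture of [5] and softmax attention applied to features in $\mathcal B$.

A network is *exact* on an open set if it satisfies (MAX) almost everywhere there. An analytic network that is exact on a nonempty open set is exact on $\mathbb R^4$.

**Theorem 1 (Exact networks are sums of plane waves).** *Let $F$ be a gated network, or a $\sigma$-network with $\sigma\in\{\tanh,\mathrm{sigmoid},\cos,\mathrm{ReLU},\mathrm{SiLU},\mathrm{GELU}\}$. If $F$ is exact on a nonempty convex open set $U\subset\mathbb R^4$, then on $U$*

$$F(x)=F_0(x)+\sum_{k=1}^n\Phi_k(z_k\cdot x),\tag{PW}$$

*where $F_0$ is an affine solution and the summands are plane waves. For ReLU one can take $\Phi_k(s)=c_k\,\mathrm{ReLU}(s+b_k)$ with $c_k\in\ker A(z_k)$.*

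For four of the activations the waves are carried by individual neurons, so they can be counted.

**Theorem 2 (Number of waves).** *Let $F$ be an exact $\sigma$-network with $\sigma\in\{\tanh,\mathrm{sigmoid},\mathrm{SiLU},\mathrm{GELU}\}$. In (PW) one can take each $\Phi_k$ to be a $\sigma$-network in one variable, and $n$ at most the number of hidden neurons. For layered tanh or sigmoid networks one can take $F_0$ constant and $n$ at most the width of the narrowest hidden layer.*

Let $\mathcal E_N$ be the set of exact layered tanh networks, of any depth, in which some hidden layer has at most $N$ neurons. Let $\Omega$ be the unit ball of $\mathbb R^3$. Let $\mathcal D^s$ be the set of divergence-free pairs $G=(E_0,B_0)$ with $\|G\|_{H^s(\mathbb R^3)}\le1$.

**Theorem 3 (The cost of exactness).**

*(a) For every integer $s\ge1$ there are $c,C>0$ such that, for all $N\geq1$,*

$$cN^{-s/2}\le\sup_{G\in\mathcal D^s}\ \inf_{F\in\mathcal E_N}\|F(0,\cdot)-G\|_{L^2(\Omega)}\le CN^{-s/2}.$$

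*(b) Let $F_*\neq0$ be a real-analytic solution on $\mathbb R^4$ with $F_*(t,\cdot)\in L^2(\mathbb R^3)$ for all $t$. Let $U\subset\mathbb R^4$ be nonempty, bounded and open. Layered tanh networks of width $11$ approximate $F_*$ arbitrarily well in $C^1(\overline U)$. However, $\inf_{F\in\mathcal E_N}\|F-F_*\|_{L^2(U)}>0$ for every $N$, and no network in Theorem 1 agrees with $F_*$ on $U$.*

Appendix A treats gated networks, which include cosine networks. The idea is that a function built from exponentials alone can never be a nonconstant rational function along a line. Wave propagation produces just such rational drift along light rays when a wavefront is curved. Appendix B proves Theorem 2, which also gives Theorem 1 for SiLU and GELU. Appendix C treats ReLU, and Appendix D proves Theorem 3.

## 3 Related Work

**Exact-solution architectures.** The closest work is [1], to which Theorem 1 is a converse. Härkönen, Hirsch and Sturmfels [6] study the algebraic geometry of wave solutions of general constant-coefficient systems. Leng and Thiyagalingam [7] impose a linear PDE on a deep network by placing its output weights on a hyperplane. That hyperplane depends on the input point, whereas our weights are fixed. We know of no earlier description of the Maxwell fields computed by deep networks.

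**Superpositions and plane-wave rigidity.** Beloshapka [8] determines the constant-coefficient systems all of whose holomorphic solutions are finite superpositions of functions of fewer variables. For the wave equation in three space dimensions, his criterion shows that a generic entire solution is not computed by an analytic network. It does not identify the solutions that are. Arroyo-Rabasa [9] obtains plane-wave decompositions when the relevant characteristic variety is a finite union of lines. Here the variety is the full light cone, and finiteness has to come from the network.

**Identifiability.** Fefferman [10] and Vlačić and Bölcskei [11] use complex poles to rule out linear relations with constant coefficients among deep tanh neurons. Lemma 8 is a relative of their results, with variable coefficients. The last step of Appendix C is the constant-jump criterion for shallow ReLU networks [12, Lemma 3.4].

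**Differential algebra.** We use the transcendence theorems of Ax [13] and Kolchin–Ostrowski [14]. Partial fractions and local expansions in the top variable of a tower are the method of Risch [15] for integrals and of Singer [16] for linear ODEs. The straight-line flow in Lemma 7 recalls the argument of Gordan and Noether [17] on vanishing Hessians. Splitting a bounded function into invariant parts by averaging is familiar from periodic decompositions [18].

**Approximation.** The lower bound in Theorem 3(a) combines Theorem 2 with Maiorov's bound for ridge functions [19]. The narrow approximants in Theorem 3(b) follow the register construction of Kidger and Lyons [20].

## 4 Examples

**The Hopfion.** The electromagnetic knot [21], one of the benchmarks of [1], is a smooth rational solution of finite energy. By Theorem 3(b), none of our networks represents it, even locally. It also shows that Theorem 1 fails if products and quotients of the raw coordinates are allowed.

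**Multiplication by a coordinate.** For every Lipschitz or $C^1$ profile $f$, the field

$$F=f(t-x_3)\,(x_1,-x_2,0,\ x_2,x_1,0)$$

solves (MAX). Suppose it has the form (PW) on $\mathbb R^4$, and put $z_*=(1,0,0,-1)$. Apply $\partial_t\partial_{x_1}$ and, for each $z_k\notin\mathbb Rz_*$, a derivative along a vector $a_k$ with $z_k\cdot a_k=0$ and $z_*\cdot a_k=1$. This kills the right side of (PW), so $f$ is a polynomial.

Taking $f=\tanh$ shows that the factors in a gate must be bounded. Taking $f=\mathrm{ReLU}^2$ and writing products as differences of squares shows that Theorem 1 is false for the activation $\mathrm{ReLU}^2$.

**Other signatures.** Every network of the form $g(t-x_2,x_1-x_3)$ is annihilated by $\partial_t^2+\partial_{x_1}^2-\partial_{x_2}^2-\partial_{x_3}^2$. The reduction to functions of one variable thus depends on (C).

**Limitations.** Our theorems concern identically vanishing residuals. Theorem 3(b) shows that they do not extend to small residuals uniformly in depth. We do not treat layer normalization, or networks that combine ReLU, GELU or SiLU of unbounded inputs with other activations or gates. For ReLU, cosine and general gated networks we prove that the number of waves is finite, without a bound like that of Theorem 2.

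## 5 Conclusions

The plane-wave form of FLASH-MAX is forced by exactness across a wide range of architectures. For layered tanh networks, each direction of propagation needs its own neuron in every layer, so depth cannot replace width. An exact architecture that contains knots or other analytic fields of finite energy needs an operation outside the classes considered here, such as division by a polynomial in the coordinates.

## A Proof of Theorem 1 for Gated Networks

We work with meromorphic functions on a complex ball. We pass to a smaller ball whenever we need to avoid poles or choose a branch. Identities extend back by analytic continuation. We write $\mathrm{Aff}$ for the complex affine functions and $D_\xi=\langle\xi,\partial\rangle$ for $\xi\in\mathbb C^4$.

Ax's theorem [13] states that if $h_1,\dots,h_J$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(h_1,\dots,h_J,e^{h_1},\dots,e^{h_J})\ge J+\operatorname{rank}(\partial h_j).$$

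**Lemma 4.** *Let $h_1,\dots,h_J$ be functions of $m$ variables $x$, linearly independent over $\mathbb Q$ modulo constants. If each is algebraic over $\mathbb C(x,e^{h_1},\dots,e^{h_J})$, then the $e^{h_j}$ are algebraically independent over $\mathbb C(x)$.*

*Proof.* Append a nonzero multiple of each coordinate to the list, chosen to preserve independence. This excludes only countably many multiples. By Ax's theorem, the field generated by the $m$ coordinates and the $J+m$ exponentials has transcendence degree at least $J+2m$. ∎

A *tower* is a chain of fields

$$K_0=\mathbb C,\qquad K_j=K_{j-1}(e^{h_j}),\qquad h_j\in\mathrm{Aff}+K_{j-1}.$$

The coordinates themselves are not adjoined. Each $K_j$ is closed under differentiation.

Call the tower *reduced* if the $h_j$ are linearly independent over $\mathbb Q$ modulo constants. Every tower is contained in a reduced one: discard each $h_j$ that depends on its predecessors, and divide the remaining ones by a common denominator of these dependencies. Lemma 4 applies to reduced towers.

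A function is *admissible* if it is algebraic over the top field of some tower. Towers can be concatenated, so admissible functions are closed under field operations and differentiation.

**Theorem 5 (Waves in exponential towers).** *Let $K_J$ be the top field of a tower, and let $u=ae^w$ with $a\in K_J$ and $w\in\mathrm{Aff}+K_J$. If $\Box u=0$, then $u$ is a finite sum of solutions of the wave equation, each annihilated by $D_\xi$ for some null $\xi\in\mathbb C^4\setminus\{0\}$.*

*Proof of Theorem 1 for gated networks, assuming Theorem 5.* Write $F=F_0+H$, with $F_0$ affine and $H\in\mathcal B^6$. Then $A(\partial)H$ is constant. Since $H$ is bounded, averaging over large cubes shows that the constant is zero. So $F_0$ and $H$ both solve (MAX).

The components of $H$ lie in a tower, because $\tanh g$ and $\cos g$ are rational in $e^{2g}$ and $e^{ig}$. By Theorem 5, $H$ is annihilated on $\mathbb R^4$ by a finite product of operators $D_\xi$ with $\xi\neq 0$ null. Its Fourier transform is therefore supported in a finite union of sets

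$$\{z\in\mathbb R^4:Q(z)=0,\ \langle\xi,z\rangle=0\}.$$

If $\xi$ is a multiple of a real vector, this set is a line, since two independent orthogonal null vectors would violate (C). Otherwise it lies in a real 2-plane and contains at most two lines. Thus $\widehat H$ is supported on finitely many null lines $\mathbb Rz_1,\dots,\mathbb Rz_n$.

Let $\Gamma_k=\{a\in\mathbb R^4:z_k\cdot a=0\}$ and $\Delta_af=f(\cdot+a)-f$. The distribution $\widehat H$ has finite order, so $\prod_k\Delta_{a_k}^MH=0$ for large $M$ and all $a_k\in\Gamma_k$. For bounded $f$, the equation $\Delta_a^2f=0$ implies $\Delta_af=0$. Hence

$$\Delta_{a_1}\cdots\Delta_{a_n}H=0\qquad\text{for all }a_k\in\Gamma_k.$$

Average the translates of $H$ over growing balls in $\Gamma_n$, and use Arzelà–Ascoli to extract a locally uniform limit $H_n$. It is a bounded Lipschitz solution of (MAX), invariant under $\Gamma_n$. The function $\Delta_{a_1}\cdots\Delta_{a_{n-1}}H$ is already $\Gamma_n$-invariant, so $\Delta_{a_1}\cdots\Delta_{a_{n-1}}(H-H_n)=0$.

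Repeating this gives $H=\sum_k\Phi_k(z_k\cdot x)$ with $A(z_k)\Phi_k'=0$. Moving the constants $\Phi_k(0)$ into $F_0$ yields (PW). ∎

Two lemmas prepare the proof of Theorem 5.

**Lemma 6 (No drift).** *Let $f$ be admissible. After shrinking the ball, the following holds for every complex line meeting it: if $f$ restricts to a rational function of an affine parameter $\zeta$ on the line, then this restriction is constant.*

*Proof.* Shrink the ball so that no denominator vanishes in the formulas for the $h_j$ or in a monic equation for $f$. These formulas then restrict to the line. So the restriction of $f$ is algebraic over a tower in the variable $\zeta$, which we may take to be reduced. If the restriction were a nonconstant rational function, $\zeta$ would be algebraic over that tower. This contradicts Lemma 4. ∎

**Lemma 7 (Wavefronts are flat).** *Let $\psi$ be nonconstant, with admissible first derivatives and $Q(\partial\psi)=0$. Let $\Pi\subset\mathbb C^4$ be the span of the values of $\partial\psi$, and put $X=\langle\partial\psi,\partial\rangle$. Call $f$ invariant if $D_\xi f=0$ for all $\xi\in\Pi$.*

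*(a) If $f$ has admissible first derivatives and $X^2f=0$, then $D_\xi f$ is constant for each $\xi\in\Pi$. In particular, $\partial f$ is invariant.*

*(b) If $f$ is admissible and $X^2f=0$, then $f$ is invariant.*

*(c) The function $\psi$ is invariant, $\langle\cdot,\cdot\rangle$ vanishes on $\Pi\times\Pi$, and $\Box\psi=0$.*

*Proof.* Differentiating $Q(\partial\psi)=0$ gives $X\partial\psi=0$. So the flow of $X$ is $x\mapsto x+\zeta V(x)$, where $V$ is the coefficient vector of $X$. If $X^2f=0$, then $f(x+\zeta V(x))=f(x)+\zeta Xf(x)$. Differentiating in $x$ gives

$$(I+\zeta V'(x))^\top(\partial f)(x+\zeta V(x))=\partial f(x)+\zeta\,\partial(Xf)(x).$$

Thus $\partial f$ is rational in $\zeta$ along each flow line, and Lemma 6 gives $X\partial f=0$. Repeating the argument for the derivatives of $f$ gives $X\partial^\alpha f=0$ for all $|\alpha|\ge1$.

Fix a point $x_0$ and put $\xi=\partial\psi(x_0)$. All derivatives of positive order of $D_\xi f$ vanish at $x_0$, so

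$$D_\xi f\equiv Xf(x_0).\tag{2}$$

Such $\xi$ span $\Pi$, which proves (a).

In (b), $f$ is affine along flow lines. Lemma 6 gives $Xf=0$, and (2) gives invariance.

For (c), we have $X\psi=0$, so (2) shows that $\psi$ is invariant. This says that $\langle\xi,\partial\psi\rangle=0$ for $\xi\in\Pi$, so the form vanishes on $\Pi\times\Pi$. The Hessian of $\psi$ is symmetric with columns in $\Pi$. It therefore lies in $\Pi\otimes\Pi$, and $\Box\psi=0$. ∎

Invariant functions are annihilated by $X$ and are closed under field operations and differentiation.

*Proof of Theorem 5.* We may assume that $a\neq0$ and that the tower is reduced. We use induction on $J$. If $J=0$, then $u$ is a multiple of $e^{\xi\cdot x}$ with $Q(\xi)=0$, and $D_\xi u=0$. If $\xi=0$, any nonzero null vector will do.

Let $J\ge1$, $K=K_{J-1}$ and $\theta=e^{h_J}$. Write $w=\ell+w_1$ with $\ell$ affine and $w_1\in K(\theta)$. Let $L$ be a finite extension of $K$ over which the numerators and denominators of $a$ and $w_1$ split. By Lemma 4, $\theta$ is transcendental over $L$. For $\lambda\in L\setminus\{0\}$, the function $\psi_\lambda=h_J-\log\lambda$ is therefore nonconstant. Its first derivatives lie in $L$.

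*Step 1. The case $w_1\in K$.*

Put $\tau_\lambda=\theta/\lambda-1$, so that $\partial\tau_\lambda=(1+\tau_\lambda)\partial\psi_\lambda$. The operator $e^{-w}\Box e^w$ has coefficients in $K$. It preserves each summand of the partial fraction decomposition

$$L(\theta)=\bigoplus_{m\in\mathbb Z}L\theta^m\ \oplus\ \bigoplus_{\lambda\ne0}\tau_\lambda^{-1}L[\tau_\lambda^{-1}].$$

So each partial fraction of $a$, multiplied by $e^w$, solves the wave equation.

The terms $a_m\theta^m$ come from the polynomial part of $a$ and its polar part at $0$, so $a_m\in K$. The induction hypothesis applies to $a_me^{w+mh_J}$.

Each remaining term has the form $v=\sum_{k=1}^nb_k\tau_\lambda^{-k}$, with $b_k\in Le^w$ admissible and $b_n\ne0$. The coefficient of $\tau_\lambda^{-n-2}$ in $\Box v$ is $n(n+1)b_nQ(\partial\psi_\lambda)$, so Lemma 7 applies to $\psi_\lambda$. Since $\Box\psi_\lambda=0$, the coefficient of $\tau_\lambda^{-n-1}$ is $-2nXb_n$. Hence $b_n$ is invariant.

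For $0\ne\xi\in\Pi$, the solution $D_\xi v$ thus has the same form with smaller $n$. It follows that $D_\xi^nv=0$. Lemma 6 then gives $D_\xi v=0$, which finishes this case.

*Step 2. Expansion at a pole of the exponent.*

From now on $w_1\notin K$. We show that a single $D_\xi$ annihilates $u$. The function $W=\log u$ has first derivatives in $K(\theta)$ and satisfies

$$Q(\partial W)+\Box W=0.\tag{3}$$

As a nonconstant rational function of $\theta$, $w_1$ has a pole of some order $d\ge1$. There are two types.

(i) The pole is at $0$ or $\infty$. With $\tau=\theta$ or $\theta^{-1}$ respectively, we expand formally

$$W=\sum_{m\ge-d}c_m,\qquad c_m\in L\tau^m\ \text{ for }m\ne0.$$

(ii) The pole is at $\lambda\in L\setminus\{0\}$. We substitute $\theta=\lambda e^\psi$, treating $\psi=\psi_\lambda$ as a formal variable, and expand

$$W=e_0\log\psi+\sum_{m\ge-d}c_m\psi^m,\qquad e_0\in\mathbb Z,\quad c_m\in L\ \text{ for }m\ne0.$$

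In both cases $c_{-d}\ne0$. The term $c_0$ contains $\ell$ and the logarithm of the leading coefficient of $a$ (in type (i), of its leading term), and $\partial c_0\in L^4$. We set $c_m=0$ for $m<-d$.

The embeddings of $L(\theta)$ into $L((\tau))$ and $L((\psi))$ commute with $\partial$. So $\partial W$ is obtained by termwise differentiation, and we may compare orders in (3).

In type (i), order $-2d$ gives $Q(\partial c_{-d})=0$. We then set $\psi=c_{-d}$, which is nonconstant because $\tau$ is transcendental over $L$. In type (ii), order $-2d-2$ gives $d^2c_{-d}^2Q(\partial\psi)=0$. In either case Lemma 7 applies to $\psi$, and we use its notation.

*Step 3. The functions $\partial c_0$ and $c_m$, for $m\neq0$, are invariant.*

In type (i), $c_{-d}=\psi$ is invariant. For $m>-d$, order $m-d$ of (3) reads

$$2Xc_m+\sum_{\substack{k+l=m-d\\k,l>-d}}\langle\partial c_k,\partial c_l\rangle+\Box c_{m-d}=0.\tag{4}$$

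In type (ii), put $e_l=lc_l$ for $l\ne0$. Since $Q(\partial\psi)=\Box\psi=0$, order $m-d-1$ reads

$$2\sum_{k+l=m-d}e_lXc_k+2Xe_{m-d}+\sum_{k+l=m-d-1}\langle\partial c_k,\partial c_l\rangle+\Box c_{m-d-1}=0.\tag{5}$$

For $m=-d$ this is $2e_{-d}Xc_{-d}=0$, so $c_{-d}$ is again invariant.

Let $m>-d$, and assume the claim for smaller indices. Every term of (4) other than $2Xc_m$ is then invariant. In the first sum of (5), the terms with $k<m$ vanish, except for the invariant term $e_{m-d}Xc_0$ when $m>0$. So every term of (5) other than $2e_{-d}Xc_m$ is invariant.

In both types $Xc_m$ is invariant, and hence $X^2c_m=0$. Lemma 7(b), or Lemma 7(a) if $m=0$, completes the induction.

It follows that $D_\xi W=D_\xi c_0$ is a constant for each $\xi\in\Pi$. If this constant is zero for some $\xi\ne0$, then $D_\xi u=0$ and we are done. By linearity, the only other possibility is that $\Pi$ is a line and the constant is nonzero.

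*Step 4. The remaining possibility does not occur.*

Choose complex linear coordinates $(s,r,p,q)$ such that $\Box=\partial_s\partial_r-\partial_p\partial_q$ and the gradient of $s$ spans $\Pi$. Then $\psi$ depends only on $s$, and $W_r=\mu$ is a nonzero constant. Equation (3) becomes

$$\mu W_s=W_pW_q+W_{pq}.$$

The order of $W_s$ is $-d$ in type (i) and $-d-1$ in type (ii). In both types, $W_p$, $W_q$ and $W_{pq}$ have strictly larger order. So the orders $j$ of $W_p$ and $k$ of $W_q$ add up to the order of $W_s$, and both are negative. Here $j$ is the first index with $\partial_pc_j\neq0$, and $k$ is the first with $\partial_qc_k\neq0$. Comparing leading terms gives

$$\partial_pc_j\;\partial_qc_k=\kappa(s)\,c_{-d},\tag{6}$$

where $\kappa=\mu\psi'/\psi$ in type (i) and $\kappa=-\mu d\,\psi'$ in type (ii). By symmetry we may assume $j\le k$.

If $j<k$, then $c_j$ and $c_{-d}$ do not depend on $q$. By (6), $\partial_q^2c_k=0$. Lemma 6 gives $\partial_qc_k=0$, a contradiction.

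If $j=k>-d$, then $c_{-d}$ depends on neither $p$ nor $q$, and we put $f=c_j$. If $j=k=-d$, we put $f=\sqrt{c_j}$. In both cases $f$ is admissible, and by (6) the product $f_pf_q$ is nonzero and independent of $p$ and $q$.

The vector field $f_q\partial_p+f_p\partial_q$ therefore annihilates $f_p$ and $f_q$. Its trajectories are lines, along which $f$ is affine with slope $2f_pf_q\ne0$. This contradicts Lemma 6. ∎

## B Proof of Theorem 2

Up to rescaling and adding an affine function, each of the four activations is one of

$$\rho(s)=\tanh s,\qquad\rho(s)=s\tanh s,\qquad\rho(s)=s\operatorname{erf}s.$$

Each $\rho$ is odd or even. Let $\mathcal N_{-1}=\mathbb R$, let $\mathcal N_0$ be the real affine functions, and put

$$\mathcal N_{j+1}=\mathcal N_j+\operatorname{span}_{\mathbb R}\{\rho(g):g\in\mathcal N_j\}.$$

The union $\mathcal N$ is the space of scalar $\sigma$-networks. Let $S_j$ be a set of representatives of $\mathcal N_j\setminus\mathcal N_{j-1}$ up to sign.

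**Lemma 8.** *For each $j\ge0$ there is a field $M_j\supset\mathcal N_j$, closed under differentiation, over which $1$ and the functions $\rho'(g)$, $g\in S_j$, are linearly independent.*

*Proof of Theorem 2, assuming Lemma 8.* Expand the output in terms of $\rho$, absorb constant neurons, and merge pre-activations that agree up to sign. This gives

$$F=F_0+\sum_{k=1}^nc_k\rho(g_k).\tag{7}$$

Here $F_0$ is affine, $c_k\in\mathbb R^6\setminus\{0\}$, and the $g_k$ are distinct elements of $\bigcup_jS_j$. Each $g_k$ is a multiple of a pre-activation of the network, so $n$ is at most the number of hidden neurons.

Let $j$ be the largest index that occurs. Equation (MAX) gives

$$\sum_{g_k\in S_j}\rho'(g_k)A(\partial g_k)c_k\in M_j^8.$$

By Lemma 8, $A(\partial g_k)c_k=0$ for these $k$. The corresponding terms of (7) are thus solutions. Subtracting them and repeating gives $A(\partial g_k)c_k=0$ for every $k$.

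As in Section 2, $\partial g_k$ stays on one null line $\mathbb Rz_k$, with $c_k\in\ker A(z_k)$. So $c_k\rho(g_k)$ is a plane wave. Its profile is its restriction to a line, which is a network in one variable.

Now let the network be layered, with tanh or sigmoid activation. Then $F_0$ is constant and the $g_k$ come from the last hidden layer. Suppose a nonconstant pre-activation $g$, not in the first layer, depends only on $z\cdot x$. Expand $g$ as in (7) over the preceding layer. At least one nonconstant neuron survives. Apply the argument above with $A(\partial)$ replaced by $a\cdot\partial$, for each $a$ with $z\cdot a=0$. It shows that every surviving neuron depends only on $z\cdot x$.

Hence every hidden layer contains, for each direction $\mathbb Rz_k$, a nonconstant neuron depending only on $z_k\cdot x$. Distinct directions require distinct neurons. Grouping the terms of (7) by direction finishes the proof. ∎

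*Proof of Lemma 8 for $\tanh s$ and $s\tanh s$.* Put $M_j=\mathbb C(x)(e^h:h\in\mathcal N_{j-1})$.

Elements of $\mathcal N$ that are linearly independent over $\mathbb Q$ modulo constants have algebraically independent exponentials over $\mathbb C(x)$. To see this, take the rational span of these elements and of all pre-activations used to build them. Extend the given elements to a basis of this span modulo constants, and apply Lemma 4.

Suppose $\sum_ka_k\rho'(g_k)\in M_j$, where the sum is nonempty, the $g_k\in S_j$ are distinct, and $a_k\in M_j\setminus\{0\}$. The classes of the $2g_k$ generate a free abelian subgroup of $\mathcal N_j/\mathcal N_{j-1}$. Lift a basis to $y_1,\dots,y_r\in\mathcal N_j$. The $\theta_i=e^{y_i}$ are then algebraically independent over $M_j$, and

$$e^{2g_k}=e^{b_k}\theta^{m_k},\qquad b_k\in\mathcal N_{j-1},\quad m_k\in\mathbb Z^r\setminus\{0\}.$$

Choose $k$ with $|m_k|$ maximal, and change the basis so that $m_k=(q,0,\dots,0)$ with $q\geq1$. As a rational function of $\theta$ over $M_j$, $\rho'(g_k)$ has a double pole along $\theta_1=e^{(i\pi-b_k)/q}$. Some other $\rho'(g_l)$ must have a pole there too. This requires $m_l=(q',0,\dots,0)$ with $|q'|\le q$, and

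$$e^{b_l-q'b_k/q}\,e^{i\pi q'/q}=-1.$$

The first factor is positive on $\mathbb R^4$. Hence $q'=\pm q$ and $b_l=\pm b_k$, with the same sign. So $g_l=\pm g_k$, a contradiction. ∎

For GELU we use the Kolchin–Ostrowski theorem [14]. Let $L\supset\mathbb C$ be a differential field of meromorphic functions. If finitely many functions with first derivatives in $L$ are algebraically dependent over $L$, then a nontrivial $\mathbb C$-linear combination of them lies in $L$.

*Proof of Lemma 8 for $s\operatorname{erf}s$.* Let $L_{-1}=\mathbb C$, and let $T_{-1}$ be the family of coordinates. Define

$$M_j=L_{j-1}(T_{j-1}),\qquad L_j=M_j(e^{g^2}:g\in S_j),\qquad T_j=(\operatorname{erf}g)_{g\in S_j}.$$

We show by induction that $T_j$ is algebraically independent over $L_j$. This suffices, because $\rho'(g)-\operatorname{erf}g\in L_j$. The case $j=-1$ is clear, so let $j\ge0$.

*Step 1. Degrees.*

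Use the total degree in the variables $T_{j-1}$, and fix a monomial order that refines it. The degree of a quotient is the difference of the degrees. Differentiation does not raise degrees. On the top-degree part of a polynomial it acts by differentiating the coefficients.

Elements of $S_j$ have degree one. For $j\ge1$ they have the form $g_0+\sum_{h\in S_{j-1}}c_hh\operatorname{erf}h$ with $g_0\in\mathcal N_{j-1}$. So their leading coefficients are nonconstant elements of $\mathcal N_{j-1}$.

The same description holds at lower levels. Taking degrees at the highest level involved shows that a product of two nonzero elements of $\mathcal N_j$, not both constant, is nonconstant.

*Step 2. The Gaussians are independent.*

Let $P=g^2$, or $P=(g-\tilde g)(g+\tilde g)$, with $g\ne\tilde g$ in $S_j$. We claim that $e^P\notin M_j$. For $j=0$ this holds because $P$ is a nonconstant polynomial in $x$. For $j\ge1$, Step 1 shows that $P$ has positive degree and a nonconstant leading coefficient. So some derivative of $P$ has positive degree. Logarithmic derivatives of elements of $M_j$ have degree at most zero, which proves the claim.

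Let $R=M_j[e^{\pm g^2}:g\in S_j]$. Exponential monomials in $R$ whose pairwise ratios lie outside $M_j$ are linearly independent over $M_j$. Indeed, divide a shortest relation by one of its terms and differentiate. The result is a shorter relation, so every term of the normalized relation is constant, which is a contradiction.

The same argument, applied to a shortest nonzero element of an ideal, shows that every nonzero differential ideal of $R$ contains $1$.

*Step 3. The error functions are independent.*

If they are dependent, some nontrivial sum $y=\sum_gc_g\operatorname{erf}g$ lies in $L_j$. Its first derivatives lie in $R$. So $\{b\in R:by\in R\}$ is a nonzero differential ideal, and $y\in R$.

Choose $g$ with $c_g\ne0$, and let $ve^{-g^2}$ be the component of $y$ in $M_je^{-g^2}$. By Step 2,

$$\partial v-2gv\,\partial g=\tfrac{2}{\sqrt\pi}\,c_g\,\partial g.\tag{8}$$

An irreducible polynomial in $L_{j-1}[T_{j-1}]$ with leading coefficient $1$ is a nonconstant function. So it has a nonzero derivative. That derivative has a smaller leading monomial, and hence is not divisible by the polynomial. At any pole of $v$, some derivative of $v$ therefore has a pole of higher order, which (8) forbids.

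Thus $v$ is a polynomial, and $v\ne0$ by (8). In a component of (8) where the derivative of $g$ is nonzero, the second term has larger degree than the other two. This is a contradiction. ∎

## C Proof of Theorem 1 for ReLU

The argument applies to every continuous piecewise affine $F$ with finitely many polyhedral pieces. Choose distinct hyperplanes $H_k=\{\ell_k=0\}$ meeting $U$, with $\ell_k=z_k\cdot x+b_k$, so that $F$ is affine on each cell of their arrangement in $U$.

Across a facet in $H_k$, from $\ell_k<0$ to $\ell_k>0$, the affine formula for $F$ changes by $c\,\ell_k$ for some $c\in\mathbb R^6$. Both formulas solve (MAX), so $A(z_k)c=0$. Hence $c=0$ unless $z_k$ is null, and we may discard all other hyperplanes.

By (C), exactly two of the remaining hyperplanes, say $H_k$ and $H_l$, contain any given face of codimension two. Let $c,c'$ be the coefficients on the two facets of $H_k$ adjacent to this face, and $\tilde c,\tilde c'$ those on $H_l$. Going once around the face gives

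$$(c-c')\ell_k=\pm(\tilde c-\tilde c')\ell_l.$$

Since $\ell_k$ and $\ell_l$ are linearly independent, $c=c'$.

The set $H_k\cap U$ is convex, so any two of its facets are linked by a chain of such faces. The coefficient is therefore a single vector $c_k\in\ker A(z_k)$ on all of $H_k\cap U$. The formula for $F-\sum_kc_k\,\mathrm{ReLU}(\ell_k)$ does not change across any facet, so this difference is an affine solution. ∎

## D Proof of Theorem 3

*Step 1. The lower bound in (a).*

Maiorov [19] proved that the worst-case $L^2(\Omega)$ distance from the unit ball of $H^s(\Omega)$ to sums of $n$ continuous ridge functions is at least $cn^{-s/2}$. The directions and profiles may depend on the target.

Extend $f$ in this unit ball to $H^s(\mathbb R^3)$ with controlled norm. Let $\mathbb P$ be the Leray projection onto divergence-free fields. It is bounded on $H^s$ and its symbol has trace $2$. So, with $\mathbf e_i$ the standard basis,

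$$f=\tfrac12\sum_{i=1}^3\mathbf e_i\cdot\mathbb P(f\mathbf e_i).$$

By Theorem 2, each component of an element of $\mathcal E_N$ is a sum of at most $N$ ridge functions at $t=0$. If $\mathcal E_N$ approximates all of $\mathcal D^s$ within $\varepsilon$, then sums of $3N$ ridge functions approximate every such $f$ within $C\varepsilon$. Hence $\varepsilon\ge c'N^{-s/2}$.

*Step 2. The upper bound in (a).*

On $\Omega$, the fields $E_0$ and $B_0$ are curls of potentials bounded in $H^{s+1}(\Omega)$ [22]. By Jackson's inequality, these potentials are within $Cp^{-s}$, in $H^1(\Omega)$, of polynomial fields of degree at most $p$.

There are $\binom{p+2}2$ unit vectors $\omega_k\in\mathbb R^3$ whose linear forms have $p$-th powers spanning the homogeneous polynomials of degree $p$. By differentiation, their lower powers span the lower degrees. So the polynomial potentials are sums of ridge fields in the directions $\omega_k$. The curl of such a ridge field takes values in $\omega_k^\perp$.

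For a unit vector $\omega$ we have

$$\omega^\perp\times\omega^\perp=\ker A(1,\omega)\oplus\ker A(-1,\omega).$$

Thus $G$ is within $Cp^{-s}$ of the initial value of a sum of at most $(p+1)(p+2)$ plane waves $\Phi_k(z_k\cdot x)$.

Take the neurons $\tanh(z_k\cdot x)$ as the first hidden layer. In a second hidden layer, approximate each $\Phi_k\circ\operatorname{artanh}$ uniformly on the relevant compact interval, with output weights in $\ker A(z_k)$. The resulting network is exact. Choosing $p$ maximal with $(p+1)(p+2)\le N$ proves the bound for large $N$. The zero network covers the remaining $N$.

*Step 3. Narrow approximation in (b).*

Shallow tanh networks approximate $F_*$ in $C^1(\overline U)$ [23]. Evaluate such a network one neuron per layer, and use ten further neurons to carry the four inputs and the six partial sums. Implement the carrying with $\tanh(\varepsilon y)/\varepsilon$, which tends to $y$ in $C^1$ on bounded sets as $\varepsilon\to0$. This gives approximants of width $11$.

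*Step 4. The gap in (b).*

By Theorem 2, each $F\in\mathcal E_N$ is annihilated by an operator $\prod_{k=1}^N(v_k\cdot\nabla)$ with unit vectors $v_k\in\mathbb R^3$: choose $v_k$ orthogonal to the spatial part of $z_k$.

Suppose a sequence in $\mathcal E_N$ converges to $F_*$ in $L^2(U)$. Along a subsequence the vectors $v_k$ converge. So an operator of the same form annihilates $F_*$ on $U$, and by analyticity on $\mathbb R^4$. For each $t$, the spatial Fourier transform of $F_*(t,\cdot)$ is then an $L^2$ function supported on finitely many planes. Hence $F_*=0$, a contradiction.

Finally, suppose a network from Theorem 1 agrees with $F_*$ on $U$. Then $F_*$ has the form (PW) on a ball in $U$, where it is annihilated by a product of $n+2$ spatial directional derivatives. The same argument gives $F_*=0$. ∎
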